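\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\amax}{\alpha_{\mathrm{max}}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\clip}{clip}

\title{Offline Representation Transfer with One Witness per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline Reinforcement Learning (RL) in low-rank MDPs, where a
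representation fitted to several source tasks is reused in a target task. The
main theorem of Bose, Du and Fazel bounds the resulting model error at every
state-action pair by the local density of the source data, without a coverage
assumption.

We give a one-page proof of this theorem that keeps its constant and imports no
estimation result. Near the pair in question, the proof selects one data point
from each task, namely the one where the learnt model is most accurate. The same
argument sharpens the dependence on the neighborhood radii and on the number of
tasks. We also deduce the accompanying guarantee for the target policy, with two
corrections to its parameters, and show that it fails if either is left out.
\end{abstract}

\section{Introduction}
Logged experience from earlier tasks is useful for a new task only to the extent
that the learner knows where to trust it. In offline multi-task RL this is a
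local question. Maximum likelihood is accurate on average over the logged data,
whereas a planner may query the learnt model at any state-action pair.

The main result of \citet[Theorem~1]{bose} converts average accuracy into a
pointwise bound on the representation transfer error. Its proof has five lemmas.
It adapts the tangent-sequence analysis of maximum likelihood in \citet{flambe},
establishes a Lipschitz estimate for the \emph{squared} error, averages that
estimate over a neighborhood, passes to the whole dataset by importance sampling,
and recombines the squared errors of the tasks. This leads us to ask:

\medskip
\textit{Does the pointwise bound follow directly from the likelihood, using only
elementary inequalities?}
\medskip

We show that it does. Our contributions are as follows.
\begin{enumerate}
\item We prove the transfer bound from first principles, for adaptively collected
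data and for all state-action pairs at once (cf.\ Theorem~\ref{thm:main}). If even
the best fitted of $m$ neighbors has error $b$, then the learnt model has overcome
a likelihood disadvantage of $(1-b^2)^{m/2}$, so $b$ is small. The triangle
inequality carries this from the one neighbor to the query point.
Appendix~\ref{app:main} contains the entire proof.
\item We obtain from the same witnesses a bound that is linear in the radii and
does not require balancing them (cf.\ Corollary~\ref{cor:radii}).
\item We deduce the policy guarantee of \citet[Theorem~2]{bose}
(cf.\ Theorem~\ref{thm:policy}). We do not claim that result with its printed
parameters: it needs a factor $H$ inside one logarithm and an additional term in
the penalty weight (cf.\ Appendix~\ref{app:examples}).
\end{enumerate}

\subsection{Related Work}
\noindent\textbf{Transfer in Low-rank MDPs:} The closest work is \citet{bose}, to
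whom the theorem, the occupancy densities and the idea of comparing a point with
its neighbors in feature space are due. Our references are to their arXiv version,
and we know of no other proof of the theorem. The pointwise span assumption comes
from \citet{agarwal}. As in those two papers, we build the target model by
applying the span coefficients to the fitted source models. \citet{cheng} and
\citet{ishfaq} obtain pointwise control by assuming that the pointwise error is at
most a constant times an average error.

\medskip
\noindent\textbf{Maximum Likelihood:} Our probabilistic step is classical, and it
also underlies the analysis in \citet{flambe}. One divides the square root of a
likelihood ratio by its mean and sums over the class
\citep{barron,li,zhang}; see \citet[Theorem~II.3]{brinda} for a short account. The
comparison of that mean with total variation is Le Cam's inequality \citep{lecam}.
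We prove both where they are used. What we add is the selection of one witness per
task directly from the resulting product.

\medskip
\noindent\textbf{Pessimistic Offline RL:} The passage from model error to policy
error follows the analysis of pessimistic value iteration by \citet{jin} and uses
the self-normalized inequality of \citet{abbasi}. We claim no new method for that
part, and Theorem~\ref{thm:main} does not depend on it.

\section{Preliminaries}
There are $K$ source tasks and one target task, all episodic MDPs with state space
$\cS$, action space $\cA$ and horizon $H$. We abbreviate a state-action pair to
$x=(s,a)$. The transition densities at step $h$ are $P^*_{i;h}$ for source $i$ and
$P^*_h$ for the target. For an integrable function $f$, we write
$\|f\|_{TV}=\frac12\int|f|$. The target has known rewards $r_h(x)\in[0,1]$, value
functions $V^\pi_h$ and an optimal policy $\pi^*$, and
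$\mathrm{SubOpt}(\pi,s)=V_1^{\pi^*}(s)-V_1^\pi(s)$.

\begin{definition}[Low-Rank Model]\label{def:lowrank}
Maps $\phi:\cS\times\cA\to\mathbb{R}^d$ and $\mu:\cS\to\mathbb{R}^d$ form a
low-rank model if $\mu(\cdot)^\top\phi(x)$ is a probability density and
$\|\phi(x)\|_2\le1$ for every $x$, and $\|\int g\mu\|_2\le\sqrt d$ for every
$g:\cS\to[0,1]$.
\end{definition}

\begin{assumption}[Common Representation]\label{ass:common}
The tasks are low-rank models with the same feature map:
$P^*_{i;h}(\cdot|x)=\mu^*_{i;h}(\cdot)^\top\phi^*_h(x)$ and
$P^*_h(\cdot|x)=\mu^*_h(\cdot)^\top\phi^*_h(x)$.
\end{assumption}

\begin{assumption}[Pointwise Linear Span]\label{ass:span}
There are coefficients with $|\alpha_{i;h}(s')|\le\amax$ such that
$\mu^*_h(s')=\sum_{i=1}^K\alpha_{i;h}(s')\mu^*_{i;h}(s')$ for all $h$ and $s'$.
\end{assumption}

The absolute value is as in \citet{agarwal}. The learner holds $N_S$ trajectories
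from each source, with transitions $(x_h^{i;\tau},s_{h+1}^{i;\tau})$, and $n$
trajectories from the target, with transitions $(x_h^\tau,s_{h+1}^\tau)$.

\begin{assumption}[Compliance]\label{ass:data}
For each $h$, the source transitions at step $h$ can be listed in a fixed order so
that each next state, given its state-action pair and the earlier transitions,
follows the dynamics of its task. The same holds for the target transitions,
conditionally on all source data.
\end{assumption}

This is the condition of \citet{jin}, stated for the pooled data to which
\citet{bose} apply it. It holds, for instance, when the datasets are independent
of each other and each is gathered by an arbitrary adaptive rule. These assumptions
are in force throughout.

\section{Representation Learning}
We recall the estimator and the measure of local coverage, and then state the main
theorem.

\subsection{The Joint Estimate}
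Let $\Phi$ and $\Upsilon$ be finite classes with $\phi^*_h\in\Phi$ and
$\mu^*_{i;h}\in\Upsilon$. As in the proofs of \citet{bose}, every pair in
$\Phi\times\Upsilon$ is a low-rank model. For each $h$, the learner takes any
\begin{equation}\label{eq:mle}
(\hphi_h,\hmu_{1;h},\dots,\hmu_{K;h})\in
\argmax_{\phi\in\Phi,\ \mu_1,\dots,\mu_K\in\Upsilon}\
\prod_{i=1}^K\prod_{\tau=1}^{N_S}\mu_i(s_{h+1}^{i;\tau})^\top\phi(x_h^{i;\tau}).
\end{equation}
For a confidence level $\delta\in(0,1)$, put $L=\log(|\Phi|/\delta)+K\log|\Upsilon|$.

\subsection{Pointwise Error of the Learnt Representation}
\begin{definition}[Occupancy Densities]\label{def:density}
A pair $y$ is a $\nu$-neighbor of $x$ if $\|\phi(x)-\phi(y)\|_1\le\nu$ for all
$\phi\in\Phi$. Let $D^\nu_{i;h}(x)$ be the fraction of $\tau\in[N_S]$ for which
$x_h^{i;\tau}$ is a $\nu$-neighbor of $x$. The effective occupancy density is
$D_h(x)=\min_iD^{\nu_i}_{i;h}(x)$, where the radii $\nu_i\ge0$ are any functions of
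$h$, $x$ and the source data such that
\begin{equation}\label{eq:balance}
D_h(x)\sum_{i=1}^K\nu_i\le\frac{L}{N_Sd}.
\end{equation}
\end{definition}

Algorithm~1 of \citet{bose} asks for equality in \eqref{eq:balance}, which is a
special case. We use the convention $1/0=\infty$.

\begin{theorem}[Representation Transfer Error]\label{thm:main}
Fix $h\in[H]$ and let $\mu'_h=\sum_i\alpha_{i;h}\hmu_{i;h}$. With probability at
least $1-\delta$, for all $x\in\cS\times\cA$,
\[
\|\mu'_h(\cdot)^\top\hphi_h(x)-P^*_h(\cdot|x)\|_{TV}
\le2\amax\sqrt{\frac{K}{N_S}\,
\frac{\log(|\Phi|/\delta)+K\log|\Upsilon|}{D_h(x)}}.
\]
\end{theorem}

\noindent\textit{Proof Sketch:} Let $e$ denote the total variation error of the
fitted model at a source data point. Markov's inequality shows that the product of
$1-e^2$ over all these points is at least $\exp(-2L)$. The best fitted neighbor of
$x$ in each task bounds all the factors from its neighborhood, so these $K$
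witnesses have small average error. Moving from a witness to $x$ costs at most
$2\sqrt d\,\nu_i$. The full proof is in Appendix~\ref{app:main}.

\begin{remark}[Relation to the Original Statement]\label{rem:reading}
Read literally, the original statement allows $\mu'_h$ to depend on $x$. That
version holds with zero error, however the density is defined: take
$\mu'_h(\cdot)=P^*_h(\cdot|x)\hphi_h(x)/\|\hphi_h(x)\|_2^2$. The original proof and
its application concern a single $\mu'_h$ for all $x$, which is what
Theorem~\ref{thm:main} provides. Likewise, Definition~\ref{def:density} counts
points that are close under every $\phi$ simultaneously, as the proofs of Lemma~2
and Corollary~2 of \citet{bose} do. Their displayed definition instead counts
separately for each $\phi$ and takes the least count. With that count no single
$\mu'_h$ need exist (Appendix~\ref{app:ex1}).
\end{remark}

The witnesses also give a bound that keeps the density of each task separate.

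\begin{corollary}\label{cor:radii}
Fix $h\in[H]$. With probability at least $1-\delta$, for all $x$ and all
$\nu_1,\dots,\nu_K\ge0$,
\[
\|\mu'_h(\cdot)^\top\hphi_h(x)-P^*_h(\cdot|x)\|_{TV}
\le\amax\Biggl(\sqrt{\frac{2L}{N_S}\sum_{i=1}^K\frac1{D^{\nu_i}_{i;h}(x)}}
+2\sqrt d\sum_{i=1}^K\nu_i\Biggr).
\]
\end{corollary}

Suppose that the mean radius is at most $\nu'$ and the harmonic mean of the
densities is at least $L/(N_Sd\nu')$. Corollary~1 of \citet{bose} then gives
$2\amax K\sqrt{d\nu'}$. Ours gives $\amax(\sqrt{2Kd\nu'}+2K\sqrt d\,\nu')$, which
is smaller by a factor tending to $\sqrt{2K}$ as $\nu'\to0$.

\section{Planning in the Target Task}
The algorithm PRT of \citet{bose} uses the transfer bound as a penalty. Let
$\epsilon_h(x)$ be the right side of Theorem~\ref{thm:main} at confidence level
$\delta/(2H)$, and let $\bar\epsilon_h^{\,2}=\frac1n\sum_\tau\epsilon_h(x_h^\tau)^2$.
Write $\|v\|_A=\sqrt{v^\top Av}$. Starting from $\hV_{H+1}=0$, PRT computes for
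$h=H,\dots,1$
\begin{align*}
\Lambda_h&=\tfrac1n\Bigl(I+\sum_\tau\hphi_h(x_h^\tau)\hphi_h(x_h^\tau)^\top\Bigr),
\qquad
\hw_h=\tfrac1n\Lambda_h^{-1}\sum_\tau\hphi_h(x_h^\tau)\hV_{h+1}(s_{h+1}^\tau),\\
\Gamma_h(x)&=H(\beta+\bar\epsilon_h)\|\hphi_h(x)\|_{\Lambda_h^{-1}}+H\epsilon_h(x),\\
\widehat Q_h(x)&=\clip_{[0,H-h+1]}\bigl(r_h(x)+\hphi_h(x)^\top\hw_h-\Gamma_h(x)\bigr),
\qquad
\hV_h(s)=\max_a\widehat Q_h(s,a).
\end{align*}
It returns the policy $\widehat\pi$ that is greedy for $\widehat Q$. We set
\begin{equation}\label{eq:beta}
\beta=7d\sqrt{\frac{\log(4dHn/\delta)}{n}}+\amax K\sqrt{\frac dn},
\end{equation}
and write $(P^*_hV)(x)=\int V(s')P^*_h(s'|x)\,ds'$.

\begin{lemma}\label{lem:penalty}
With probability at least $1-\delta$, we have
$|\hphi_h(x)^\top\hw_h-(P^*_h\hV_{h+1})(x)|\le\Gamma_h(x)$ for all $h$ and $x$.
\end{lemma}

\begin{theorem}[Target Policy]\label{thm:policy}
With probability at least $1-\delta$, for every initial state $s$,
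\[
\mathrm{SubOpt}(\widehat\pi,s)\le2H\sum_{h=1}^H\E_{\pi^*,P^*}
\Bigl[\epsilon_h(x_h)+(\beta+\bar\epsilon_h)\|\hphi_h(x_h)\|_{\Lambda_h^{-1}}
\Bigm|s_1=s\Bigr].
\]
\end{theorem}

Both are proved in Appendix~\ref{app:policy}. The parameters differ from those of
\citet[Theorem~2]{bose} in two places.
\begin{enumerate}
\item\textbf{Confidence Level:} We use $\delta/(2H)$ in place of $\delta/2$, because
the planner needs Theorem~\ref{thm:main} at all steps at once.
Appendix~\ref{app:ex2} shows that $\delta/2$ does not suffice.
\item\textbf{Penalty Weight:} The second term of \eqref{eq:beta} pays for the size
of $\mu'_h$. It is absorbed by an absolute constant in the first term when
$\amax K=O(\sqrt d)$, but not in general (Appendix~\ref{app:ex3}). The bonus of
\citet{agarwal} also grows with the span coefficients.
\end{enumerate}

\section{Conclusion}
Pointwise control of a representation learnt offline follows from one likelihood
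inequality and one well fitted neighbor per source task. This recovers the transfer
theorem of \citet{bose} with its constant, and sharpens it for small neighborhoods.

\medskip
\noindent\textbf{Future Work.} The proof needs the witnesses to be close to $x$ only
under $\hphi_h$ and $\phi^*_h$. One may therefore replace $\Phi$ in the definition
of a neighbor by any confidence set containing both. It would be useful to know
when the resulting density can be computed efficiently.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We drop the index $h$ and write the source transitions as $(x_{i\tau},s'_{i\tau})$.
For a candidate $\theta=(\phi,\mu_1,\dots,\mu_K)$, let
$P_i^\theta(\cdot|x)=\mu_i(\cdot)^\top\phi(x)$ and
$e_i^\theta(x)=\|P_i^\theta(\cdot|x)-P_i^*(\cdot|x)\|_{TV}\le1$. Write
$\widehat P_i$ and $e_i$ when $\theta$ is the estimate $\widehat\theta$ from
\eqref{eq:mle}. By Assumptions~\ref{ass:common} and~\ref{ass:span},
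\begin{equation}\label{eq:transfer}
\|\mu'(\cdot)^\top\hphi(x)-P^*(\cdot|x)\|_{TV}
=\Bigl\|\sum_i\alpha_i(\cdot)\bigl(\widehat P_i-P_i^*\bigr)(\cdot|x)\Bigr\|_{TV}
\le\amax\sum_ie_i(x).
\end{equation}

\noindent\textbf{The likelihood.} If two densities $p,q$ are at total variation
distance $e$, then Cauchy--Schwarz gives
$\int\sqrt{pq}=\int\sqrt{\min(p,q)\max(p,q)}\le\sqrt{(1-e)(1+e)}$. Hence, by
Assumption~\ref{ass:data}, each factor of
\[
Z_\theta=\prod_{i,\tau}\sqrt{
\frac{P_i^\theta(s'_{i\tau}|x_{i\tau})}{P_i^*(s'_{i\tau}|x_{i\tau})}\cdot
\frac1{1-e_i^\theta(x_{i\tau})^2}}
\]
has conditional mean at most $1$ given the earlier ones. (If
$e_i^\theta(x_{i\tau})=1$, the numerator vanishes almost surely and we set the
factor to $0$.) So $\E\sum_\theta Z_\theta\le|\Phi||\Upsilon|^K$, and by Markov's
inequality $Z_{\widehat\theta}\le\sum_\theta Z_\theta\le\exp(L)$ with probability
at least $1-\delta$. The likelihood of $\widehat\theta$ is at least that of the
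true model, so on this event
\begin{equation}\label{eq:product}
\prod_{i,\tau}\bigl(1-e_i(x_{i\tau})^2\bigr)\ge\exp(-2L).
\end{equation}
The rest of the proof is deterministic.

\medskip
\noindent\textbf{The witnesses.} Fix $x$ and the radii. Task $i$ has
$m_i=N_SD_i^{\nu_i}(x)$ data points that are $\nu_i$-neighbors of $x$, and we may
assume every $m_i\ge1$. Among them, let $y_i$ be one with the least error, and put
$b_i=e_i(y_i)$. In \eqref{eq:product} these $m_i$ factors are each at most
$1-b_i^2$, and the remaining factors are at most $1$. Therefore
\begin{equation}\label{eq:witness}
\prod_i(1-b_i^2)^{m_i}\ge\exp(-2L).
\end{equation}
Under any model in $\Phi\times\Upsilon$, moving from $y_i$ to $x$ changes the
probability of a set $A\subseteq\cS$ by
$|(\phi(x)-\phi(y_i))^\top\int_A\mu|\le\sqrt d\,\nu_i$. Applying this to the fitted
model and to the true model gives
\begin{equation}\label{eq:triangle}
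e_i(x)\le b_i+2\sqrt d\,\nu_i.
\end{equation}
If $d=1$ the last term can be omitted, since $\phi=1/\int\mu$ is then constant.

\medskip
\noindent\textbf{The constant.} Put $m=\min_im_i=N_SD(x)$, $t=\sqrt{L/(mK)}$ and
$b=\frac1K\sum_ib_i$. By \eqref{eq:transfer} it suffices to show
$\frac1K\sum_ie_i(x)\le2t$. Since $e_i\le1$, we may assume $t<\frac12$. Concavity of
$u\mapsto\log(1-u^2)$ and \eqref{eq:witness} give
\[
1-b^2\ge\exp(-2t^2)\ge\frac{1-t^2}{1+t^2},
\qquad\text{that is,}\qquad b\le\frac{\sqrt2\,t}{\sqrt{1+t^2}}.
\]
By \eqref{eq:balance}, the last term of \eqref{eq:triangle} has average at most
$2t^2/\sqrt d\le\sqrt2\,t^2$ when $d\ge2$. So for every $d$,
\[
\frac1K\sum_ie_i(x)\le\sqrt2\,t\Bigl(\frac1{\sqrt{1+t^2}}+t\Bigr)\le2t,
\]
because the bracket increases with $t$ and equals
$\frac2{\sqrt5}+\frac12<1.4<\sqrt2$ at $t=\frac12$. \qed

\section{Proof of Corollary~\ref{cor:radii}}
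Inequalities \eqref{eq:witness} and \eqref{eq:triangle} hold for arbitrary radii.
Since $1-u\le\exp(-u)$, the first gives $\sum_im_ib_i^2\le2L$. By Cauchy--Schwarz,
$\sum_ib_i\le\sqrt{2L\sum_i1/m_i}$. Now sum \eqref{eq:triangle} over $i$ and apply
\eqref{eq:transfer}. \qed

\section{Proof of Theorem~\ref{thm:policy}}\label{app:policy}
We use the following case of \citet[Theorem~1]{abbasi}. Let the rows of
$X\in\mathbb{R}^{n\times d}$ be predictable with norm at most $1$. Let
$\xi_1,\dots,\xi_n$ be martingale differences, each conditionally confined to an
interval of length $H$, and hence $H/2$-sub-Gaussian. Put $G=I+X^\top X$. Then with
probability at least $1-\delta'$,
\begin{equation}\label{eq:selfnorm}
\|X^\top\xi\|_{G^{-1}}^2\le\frac{H^2}2\Bigl(\frac d2\log(1+n)+\log\frac1{\delta'}\Bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
With probability at least $1-\delta/2$, the transfer error is at most
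$\epsilon_h(x)$ for all $h$ and $x$. Condition on source data with this property,
which fixes every $\hphi_h$ and $\epsilon_h$. The vector $u_h=\int\hmu_{1;h}$
satisfies $\hphi_h(x)^\top u_h=1$ and $\|u_h\|_2\le\sqrt d$. In particular,
$\|\hphi_h(x)\|_2\ge1/\sqrt d$.

Fix $h$ and put $\iota=\log(4dHn/\delta)>1$. Let $X$ have rows
$\hphi_h(x_h^\tau)^\top$, so that $G=n\Lambda_h$. For all vectors $v$ of the
appropriate size, $\|X^\top v\|_{G^{-1}}\le\|v\|_2$ and $\|v\|_{G^{-1}}\le\|v\|_2$.

\medskip
\noindent\textbf{Noise.} Let $\xi_\tau(V)=V(s_{h+1}^\tau)-(P^*_hV)(x_h^\tau)$. We
claim that with probability at least $1-\delta/(2H)$,
\begin{equation}\label{eq:noise}
\|X^\top\xi(\hV_{h+1})\|_{G^{-1}}\le6Hd\sqrt\iota.
\end{equation}
This is trivial for $h=H$. Otherwise $\hV_{h+1}$ has the form
\[
V_{z,B}(s)=\max_a\clip_{[0,H-h]}
\bigl(r_{h+1}+\hphi_{h+1}^\top z-\|B\hphi_{h+1}\|_2-H\epsilon_{h+1}\bigr)(s,a),
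\]
with $z=\hw_{h+1}$, $B=\gamma\Lambda_{h+1}^{-1/2}$ and
$\gamma=H(\beta+\bar\epsilon_{h+1})$. Comparing the ridge objective at $z$ and at
$0$ gives $\|z\|_2\le H\sqrt n$. Also $I/n\preceq\Lambda_{h+1}\preceq2I$. Every
$\gamma\ge3H\sqrt{nd}$ makes
$\|B\hphi_{h+1}\|_2\ge\gamma/\sqrt{2d}\ge1+H\sqrt n$ and hence $V_{z,B}=0$. We may
therefore cap $\gamma$ at $3H\sqrt{nd}$, after which all entries of $z$ and $B$ are
at most $3Hn\sqrt d$ in absolute value.

Round these entries toward zero to multiples of $H/(nd)$. The result lies in a fixed
grid of size $M\le(7n^2d^2)^{d+d^2}$, so $\log M\le4d^2\iota$. Apply
\eqref{eq:selfnorm} to each grid point with $\delta'=\delta/(2HM)$. With probability
at least $1-\delta/(2H)$, all grid points satisfy
\[
\|X^\top\xi(V_{z,B})\|_{G^{-1}}^2
\le\tfrac{H^2}2\bigl(\tfrac d2+1+4d^2\bigr)\iota\le4H^2d^2\iota.
\]
Rounding changes $V_{z,B}$ by at most $2H/n$ uniformly, so it changes $\xi$ by at
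most $4H$ in Euclidean norm. This proves \eqref{eq:noise}.

\medskip
\noindent\textbf{Regression.} Let $V=\hV_{h+1}$ and
$w=\int(V-\frac H2)\mu'_h+\frac H2u_h$. Since $|V-\frac H2|\le\frac H2$, the residual
\[
\rho(x)=(P^*_hV)(x)-\hphi_h(x)^\top w
=\int\bigl(V-\tfrac H2\bigr)\bigl(P^*_h(\cdot|x)-\mu'_h(\cdot)^\top\hphi_h(x)\bigr)
\]
satisfies $|\rho(x)|\le H\epsilon_h(x)$. Splitting each $(V-\frac H2)\alpha_{i;h}$
into its positive and negative parts gives
$\|w\|_2\le H\sqrt d\,(\amax K+\frac12)$. With
$\boldsymbol\rho=(\rho(x_h^\tau))_\tau$ we have
$G(\hw_h-w)=X^\top\boldsymbol\rho+X^\top\xi(V)-w$. Hence
\[
\|\hw_h-w\|_G\le H\sqrt n\,\bar\epsilon_h+6Hd\sqrt\iota+\|w\|_2
\le H\sqrt n\,(\bar\epsilon_h+\beta).
\]
By Cauchy--Schwarz,
$|\hphi_h(x)^\top(\hw_h-w)|\le H(\beta+\bar\epsilon_h)\|\hphi_h(x)\|_{\Lambda_h^{-1}}$.
Add $|\rho(x)|$ and take a union bound over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
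The function $T_h=r_h+P^*_h\hV_{h+1}$ takes values in $[0,H-h+1]$. On the event of
Lemma~\ref{lem:penalty} we therefore have $T_h-2\Gamma_h\le\widehat Q_h\le T_h$. By
backward induction, the upper bound gives $\hV_1\le V_1^{\widehat\pi}$. The lower
bound gives
\[
(V_h^{\pi^*}-\hV_h)(s)\le\E_{a\sim\pi^*_h(s)}
\bigl[2\Gamma_h+P^*_h(V_{h+1}^{\pi^*}-\hV_{h+1})\bigr](s,a).
\]
Iterating over $h$ yields
$\mathrm{SubOpt}(\widehat\pi,s)\le(V_1^{\pi^*}-\hV_1)(s)
\le2\sum_h\E_{\pi^*,P^*}[\Gamma_h(x_h)\mid s_1=s]$.
\end{proof}

\section{Counterexamples}\label{app:examples}
These examples explain the form of our statements and are not used in the proofs.
Fix $\delta<\frac12$, and let $\mathbf e_j$ denote the standard basis vectors.

\subsection{Counting Neighbors Separately for Each Feature Map}\label{app:ex1}
Take one source task, equal to the target, with $d=2$, $\cS=\{1,2\}$ and
$\cA=\{1,2,3\}$. Let $\Upsilon$ consist of $\mu(s')=\mathbf e_{s'}$. Let
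$\Phi=\{\phi_1,\phi_2\}$, where $\phi_j(s,a)=\mathbf e_a$ for $a\le2$ and
$\phi_j(s,3)=\mathbf e_j$. The data use actions $1$ and $2$ equally often and never
use action $3$. Their law is the same under both feature maps. So for one choice of
the truth, the estimate $\phi_j$ is wrong with probability at least $\frac12$.

In that case, actions $j$ and $3$ have the same learnt feature but lead surely to
different states. Every $\mu'$ then has error at least $\frac12$ at one of them.
However, the density obtained by counting separately for each $\phi$ is $\frac12$ at
every pair, for every radius below $2$. The radius $L/N_S$ gives equality in
\eqref{eq:balance}, and the bound would be $2\sqrt{2L/N_S}$, which tends to $0$.

\subsection{Omitting the Horizon from the Confidence Level}\label{app:ex2}
Take one source task, equal to the target, with $\cS=\{0,\frac12,1\}$, a uniform
initial state and reward $r_h(s,a)=s$. States $0$ and $1$ are absorbing. At state
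$\frac12$ the agent can stay or gamble. A gamble leads to $1$ with probability
$\frac14$, and otherwise to $0$. The feature of a pair is its next-state
distribution, so $d=3$ and $|\Upsilon|=1$. The class $\Phi$ has one other member,
under which a gamble always leads to $1$. Never gambling is optimal, and we take
this policy as $\pi^*$.

The target data contain no gambles. The source data contain
$m=\lceil256\log(4/\delta)\rceil$ gambles at each step, which is possible with
probability tending to $1$ as $N_S\to\infty$. At confidence level $\delta/2$, a
gamble then has $\epsilon_h\le\frac18$. At each step, all $m$ gambles win with
probability $4^{-m}$, in which case the wrong feature map is fitted. Fix $H$ so large
that this happens at some $h\le H/2$ with probability at least $\frac34$.

Let $n,N_S\to\infty$. Then $\Lambda_h\to I/3$, the regression becomes exact, and the
penalties at all pairs other than the gamble vanish. So the right side of
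Theorem~\ref{thm:policy} tends to $0$. But on the event above,
\[
\hV_1(\tfrac12)\ge\tfrac h2+(H-h)-\tfrac H8-o(1)\ge\tfrac{5H}8-o(1).
\]
If $\widehat\pi$ did not gamble before step $H$, this value would be at most
$H/2+o(1)$. Hence it does, and $\mathrm{SubOpt}(\widehat\pi,\frac12)\ge\frac14$.

\subsection{Omitting the Second Term of the Penalty Weight}\label{app:ex3}
Take $H=K=d=2$, $\cS=\cA=\{\pm1\}$ and $\eta=1/n$. The classes consist of
\[
\phi_p(s,a)=\frac{(1,pa)}{\sqrt2},\quad p\in\{\eta,1\},
\qquad
\mu_q(s')=\frac{(1,qs')}{\sqrt2},\quad q\in\{\pm\eta,\pm1\}.
\]
Each pair is a low-rank model with transition probabilities $(1+pqas')/2$. The true
feature map is $\phi_1$. The sources use $\mu_\eta$ and $\mu_{-\eta}$ and the target
uses $\mu_1$, so the span coefficients are $(1\pm n)/2$. The rewards are
$r_1(s,a)=\frac12\mathbf 1\{a=-1\}$ and $r_2(s,a)=\mathbf 1\{s=1\}$. Thus the first
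action $+1$ has value $1$, and $-1$ has value $\frac12$. All datasets use the two
actions equally often at each step.

Fix a large even $n$ and let $N_S\to\infty$, so that $\epsilon_h\to0$. The candidate
$(\phi_\eta,\mu_1,\mu_{-1})$ has the true source dynamics. It therefore maximizes
\eqref{eq:mle} with probability tending to $1$, and we break the tie in its favor.
Now $\Lambda_h$ is diagonal, and $\|\hphi_h\|_{\Lambda_h^{-1}}$ is the same for both
actions and at most $\sqrt2$. Suppose that $\beta=cd\sqrt{\log(4dHn/\delta)/n}$ for
an absolute constant $c$. Then the penalties and the right side of
Theorem~\ref{thm:policy} are $O(\sqrt{\log n/n})$.

The first coordinate of $\hw_1$ is nonnegative, and the second is at most
$n\eta/\sqrt2$ in absolute value. So the predicted continuation values of the two
actions differ by at most $n\eta^2=1/n$, and their mean lies in $[0,1]$. The
algorithm therefore takes the immediate reward, and its suboptimality is $\frac12$.

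\end{document}
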